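\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\title{\bf Linear Costs Forgive Fast Forecast Errors\\ in Reversible Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\vartheta}
\newcommand{\shalf}{{\textstyle\frac{1}{2}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loss}{\mathrm{Loss}}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
An instrument of constant volatility is traded at a linear cost $\eps$, so as to maximise the long-run average of a running mean-variance utility. Its drift is a bounded function of a reversible Markov factor. We prove that the loss from optimising against a wrong bounded forecast is at most the mean square of a \emph{moving average} of the forecast error, taken over a time proportional to $\eps$. The bound needs no smoothness or monotonicity, holds at every cost level, and does not depend on the number of factors. For $d$ Brownian factors on a torus, independent of the price noise, we deduce the minimax loss from estimating an arbitrary bounded drift from a sample of length $T$. For small $\eps$ and $T\ge\eps^{-d/2}$ it is of order $1/(\sqrt\eps\,T)$, $\log(2\eps T)/(\eps T)$ and $T^{-2/d}/\eps$ when $d=1$, $d=2$ and $d\ge3$. For a mean-reverting price that is its own factor, with a bounded measurable drift known only outside a bounded interval, we obtain the parametric rate $1/T$.
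\end{abstract}

\section*{Introduction}

A trading rule is always optimised against a forecast that is partly wrong, and one would like to know what the error costs. If trading is free, the loss is proportional to the mean square error. If costs are quadratic, the optimal position is a linear filter of the forecast \cite{GP} and the loss is again explicit (see e.g.\ \cite[Theorem 1]{Molnar}). If costs are linear, the position depends on the forecast through the free boundary of a no-trade (NT) zone, and neither calculation applies.

Martin \& Sch\"oneborn \cite{MS} found that boundary for a mean-reverting diffusion whose costfree position is monotone in the price, and derived the cube-root law for its width. They left open the cases of several factors and of a non-monotone position. Martin \cite{Martin} extended the law formally to several factors, de Lataillade \& Chaouki \cite{LC} studied the exact Ornstein-Uhlenbeck (OU) boundary, and Soner \& Touzi \cite{ST} gave a rigorous small-cost expansion for the related consumption problem. All of this takes the drift as known. Since the cube-root formula involves the \emph{derivative} of the drift, one might expect costs to make the strategy more sensitive to estimation error.

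Less is known about that sensitivity. Emschwiller, Petit \& Bouchaud \cite{EPB} observed perturbatively that a small, fast OU component of the forecast has little effect on the trading thresholds. Lee \cite{Lee} obtained logarithmic regret for mean-reversion trading with a capped position and finitely many unknown parameters. For a different singular control problem with nonparametric drift, Christensen, Strauch \& Trottner \cite{CST} control the loss by the error of a density estimate, which is of order $\sqrt{\log T/T}$ for a sample of length $T$. Faster rates are known in optimal stopping under a margin condition \cite{CDS}.

We prove three results, all for one instrument with constant volatility and bounded drift, and for the long-run average of the utility used in \cite{MS}. The main one, Theorem~\ref{th:main}, says that if the factor is a reversible Markov process, then the loss is at most the mean square of an exponential moving average of the forecast error. Errors that reverse quickly are therefore cheap, even when they are as large as the forecast itself. Nothing is assumed about the shape or regularity of the NT zone.

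Theorem~\ref{th:minimax} determines the minimax loss from estimation for Brownian factors on a torus, independent of the price noise, when the cost is small and the sample long. It is sharp up to constants in both $T$ and $\eps$. With one factor, a Lipschitz drift costs as much to estimate as $\eps^{-1/3}$ parameters, which is a statistical counterpart of the cube-root law. Theorem~\ref{th:own} returns to the model of \cite{MS}, where the price is its own factor and so the dynamics are unknown too. If the drift is known outside a bounded interval, the loss is $O(1/T)$ with no smoothness or margin condition.

We begin by cutting the problem into horizontal slices. This is the known link between singular control, optimal switching and double obstacle problems \cite{KW,GT}; see \cite{CCF} for a long-run version with factors. The new step is a formula for the second variation of the value as a sum of squares, together with the observation that the vectors in that sum form two families with pairwise obtuse angles. For nested domains such vectors are orthogonal, a fact related to Hadamard's variational formula \cite{HN}. The slices of an NT zone are not nested, but obtuseness is enough. Approximation arguments and the statistical proofs are in the Appendix.

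\section*{Notational preliminaries; Costfree case}

The factor $Z_t$ is a stationary Markov process with right-continuous paths in a Polish space, with invariant law $m$ and generator $\LL$. Write $\ip fg=\int fg\,dm$ and $\bar f=\ip f1$. We assume that $Z$ is \emph{reversible}, i.e.\ that $\LL$ is self-adjoint in $L^2(m)$. Examples are a stationary diffusion on the line, any number of independent such diffusions, and a gradient diffusion in $\mathbb{R}^d$. The instrument follows
\[
dX_t=\mu(Z_t)\,dt+\sigma\,dW_t ,
\]
with $\mu$ bounded and measurable; the case $Z=X$ is allowed. As in \cite{MS}, a position $\theta$ earns utility at the rate $\mu\theta-\sigma^2\theta^2/2G$, and each lot traded costs $\eps>0$. We choose units in which $\sigma=G=1$.

A \emph{strategy} is a bounded, right-continuous, non-anticipating functional $\theta_t$ of the path of $Z$, with $\theta_{0-}=0$ and integrable variation on bounded intervals. It need not be Markovian. Put
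\[
J_t(\theta;\mu)=\ex\left[\int_0^t\big(\mu(Z_s)\theta_s-\shalf\theta_s^2\big)\,ds-\eps\int_{[0,t]}|d\theta_s|\right],
\qquad
V(\mu)=\lim_{t\to\infty}\frac1t\sup_\theta J_t(\theta;\mu).
\]
Call $\theta$ \emph{optimal for $\mu$} if $J_t(\theta;\mu)/t\to V(\mu)$. The limit defining $V$ exists, and so do optimal strategies (see Appendix). The loss per unit time from using $\theta$ is
\[
\loss(\theta;\mu)=V(\mu)-\liminf_{t\to\infty}J_t(\theta;\mu)/t .
\]

Suppose that the trader believes the drift to be $\hat\mu$, and let $\phi=\mu-\hat\mu$. Without costs the position would be $\hat\mu(Z_t)$ and the loss would be $\shalf\ip\phi\phi$. With costs the relevant quantity turns out to be
\begin{equation}
\|\phi\|_\tau^2=\ip{\phi}{(1-\tau\LL)^{-1}\phi}
=\ex\left[\left(\frac1\tau\int_0^\infty e^{-t/\tau}\phi(Z_t)\,dt\right)^{2}\right].
\label{eq:norm}
\end{equation}
Both expressions equal $\tau^{-1}\int_0^\infty e^{-t/\tau}\,\ex[\phi(Z_0)\phi(Z_t)]\,dt$. A component of $\phi$ that decays at rate $\lambda$ is given the weight $1/(1+\tau\lambda)$. For an elliptic diffusion, (\ref{eq:norm}) is a Sobolev norm of order $-1$.

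\section*{Effect of costs: Main results}

\subsection*{Loss from a wrong forecast}

\begin{theorem}\label{th:main}
Let $Z$ be reversible, let $\eps,M>0$, and put $\tau=\eps/(4M)$. Then $\mu\mapsto V(\mu)-\|\mu\|_\tau^2$ is concave on the set $|\mu|\le M$. If $|\mu|,|\hat\mu|\le M$ and $\theta$ is any strategy optimal for $\hat\mu$, then
\begin{equation}
\loss(\theta;\mu)\le\|\mu-\hat\mu\|_\tau^2 .
\label{eq:main}
\end{equation}
\end{theorem}

Here the law of $Z$ is the same for both drifts. We prove the theorem first for a factor with finitely many states. The bound does not involve the number of states, so it passes to the limit.

\subsection*{Optimal boundary equations}

Let the state space be finite, with $m_x>0$ and
\[
\LL f(x)=\frac1{m_x}\sum_y c_{xy}\big(f(y)-f(x)\big),
\]
where the conductances $c_{xy}=c_{yx}\ge0$ form a connected graph. Write $\EE(f,g)=-\ip f{\LL g}$ and $\EE(f)=\EE(f,f)$. Time may be continuous, or discrete with step $\delta$ and transition matrix $1+\delta\LL$.

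Let $|\mu|<M$. Clipping a strategy to $[-M,M]$ can only improve it, and for such a strategy
\begin{equation}
\begin{gathered}
\mu\theta-\shalf\theta^2=-M\mu-\shalf M^2+\int_{-M}^M(\mu-\lev)\one_{\theta>\lev}\,d\lev,\\
\int|d\theta|=\int_{-M}^M\left(\int|d\one_{\theta>\lev}|\right)d\lev .
\end{gathered}
\label{eq:slice}
\end{equation}
So each level $\lev$ poses a one-lot problem: hold $\eta_t\in\{0,1\}$, earn at the rate $(\mu-\lev)\eta_t$, and pay $\eps$ per switch. Given a function $u$, put $R=\mu-\lev+\LL u$. Integrating $\eta_tu(Z_t)$ by parts shows that the expected payoff up to time $t$ is
\begin{equation}
\ex\left[\int_0^t\eta_sR(Z_s)\,ds+\int_0^t\big(u(Z_s)\,d\eta_s-\eps|d\eta_s|\big)\right]+O(1).
\label{eq:parts}
\end{equation}

For disjoint sets $B,S$, not both empty, the \emph{relay} $(B,S)$ buys the lot on entering $B$ and sells it on entering $S$. Let $h=h_{B,S}$ be $1$ on $B$ and $0$ on $S$, with $\LL h=0$ elsewhere. In (\ref{eq:parts}) take $u=\eps$ on $B$, $u=-\eps$ on $S$, and $R=0$ elsewhere. The long-run payoff of the relay is then $\ip{\one_B}R=\ip hR$. As $u-\eps(2h-1)$ vanishes on $B\cup S$, we have $\EE(h,u)=2\eps\EE(h)$, and the payoff is
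\begin{equation}
j(B,S;\lev)=\ip{h}{\mu-\lev}-2\eps\,\EE(h).
\label{eq:relay}
\end{equation}

Now let $u^\lev$ maximise $\ip{\mu-\lev}u-\shalf\EE(u)$ over $|u|\le\eps$. Equivalently, $R^\lev=\mu-\lev+\LL u^\lev$ satisfies
\begin{equation}
R^\lev\ge0\ \mbox{ where }u^\lev>-\eps,\qquad R^\lev\le0\ \mbox{ where }u^\lev<\eps .
\label{eq:obst}
\end{equation}
By (\ref{eq:parts}) no one-lot strategy earns more than $\ip{(R^\lev)^+}1$ per unit time. For $\lev\ne\bar\mu$ we have $R^\lev\not\equiv0$, and this bound is attained by the relay
\[
B_\lev=\{u^\lev=\eps\},\qquad S_\lev=\{u^\lev=-\eps\}.
\]

If $\lev'>\lev$ then $u^{\lev'}\le u^\lev$. Otherwise, at a positive maximum of the difference, (\ref{eq:obst}) would give $0\le R^{\lev'}-R^\lev\le\lev-\lev'$. Also $u^\lev\equiv\eps$ for $\lev<\min\mu$, and $u^\lev\equiv-\eps$ for $\lev>\max\mu$. Define the \emph{buy} and \emph{sell thresholds}
\[
g_-(x)=\sup\{\lev:u^\lev(x)=\eps\},\qquad g_+(x)=\inf\{\lev:u^\lev(x)=-\eps\}.
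\]
Trading to the nearest point of $[g_-(Z_t),g_+(Z_t)]$ operates the optimal relay at almost every level. So this interval is the optimal NT zone, and
\begin{equation}
V=-M\bar\mu-\shalf M^2+\VV,\qquad \VV=\int_{-M}^M\max_{B,S}j(B,S;\lev)\,d\lev .
\label{eq:value}
\end{equation}

Call the model \emph{idle} if $R^\lev\equiv0$ for some $\lev$. This happens exactly when the solution of $-\LL f=\mu-\bar\mu$ has oscillation at most $2\eps$. Taking $u$ in (\ref{eq:parts}) to be a translate of $f$ then shows that a constant position is optimal, so $V=\shalf\bar\mu^2$. In general any two maximisers $u^\lev$ differ by a constant. Hence $R^\lev$ is unique and continuous in the data, and by (\ref{eq:obst}) so is $u^\lev$ wherever $R^\lev\not\equiv0$.

Suppose that $R^\lev\not\equiv0$. Call a state $x$ \emph{critical} at level $\lev$ if $u^\lev(x)=\pm\eps$ and $R^\lev(x)=0$. For such a state put
\[
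B=\{R^\lev>0\},\qquad S=\{R^\lev<0\},\qquad\Omega=\{R^\lev=0\},\qquad h=h_{B,S}.
\]
Let $k(y)$ be the probability, starting from $y$, of reaching $x$ before leaving $\Omega$. Let $p$ be the probability, starting from $x$, of leaving $\Omega$ on the opposite side: $p=1-h(x)$ if $u^\lev(x)=\eps$, and $p=h(x)$ if $u^\lev(x)=-\eps$. The function $u^\lev-\eps(2h-1)\mp2\eps pk$ vanishes at $x$ and off $\Omega$, so it is $\EE$-orthogonal to $k$. Also $\EE(h,k)=0$ and $\ip k{R^\lev}=0$. Therefore
\begin{equation}
\ip{k}{\mu-\lev}=\pm2\eps\,p\,\EE(k).
\label{eq:bdry}
\end{equation}
This takes the place of the boundary equations of \cite{MS}. The forecast enters it only through an average over the slice $\Omega$.

\subsection*{Second variation of the value}

The following lemma is proved in the Appendix. It allows the dynamics to vary as well as the forecast, because Theorem~\ref{th:own} requires this. A dot denotes $d/ds$, and $a\cdot f=\sum_xa_xf(x)$.

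\begin{lemma}
Consider finite models as above in which $c_{xy}$, $m_x$ and $a_x=m_x\mu(x)$ are affine in $s\in[-1,1]$. After adding to $a$ a suitable constant vector, which can be taken arbitrarily small, $\VV$ is $C^1$ in $s$. Moreover $[-1,1]$ splits into finitely many intervals, inside each of which either the model is always idle or the following holds.

The thresholds are distinct smooth functions $\lev_1<\lev_2<\cdots$ of $s$. At the level $\lev_i=g_\pm(x_i)$ the only critical state is $x_i$. With $\Omega_i,k_i,p_i$ as above, $\sum_ip_ik_i\equiv1$, and
\begin{align}
\ip{k_i}1\,\dot\lev_i&=(\dot a-\lev_i\dot m)\cdot k_i-\dot\EE(u^{\lev_i},k_i),\label{eq:move}\\
\ddot\VV&=\int_{-M}^M(\partial_s^2j)(B_\lev,S_\lev;\lev)\,d\lev+\sum_ip_i\ip{k_i}1\,\dot\lev_i^2 .\label{eq:second}
\end{align}
\end{lemma}

Two estimates control the sum in (\ref{eq:second}). First, let $w$ be a common bound for $|\mu-\lev_i|$ on $\Omega_i$, for all $i$. We can always take $w=2M$. By (\ref{eq:bdry}),
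\begin{equation}
\frac{p_i}{\ip{k_i}1}\le\frac{w}{2\eps\,\EE(k_i)} .
\label{eq:weight}
\end{equation}

Secondly, for every function $f$,
\begin{equation}
\sum_i\frac{\EE(f,k_i)^2}{\EE(k_i)}\le4\,\EE(f).
\label{eq:bessel}
\end{equation}
To see this, take two buy thresholds $\lev_i<\lev_l$. Then $u^{\lev_i}(x_l)=\eps$, and $x_l$ is not critical at $\lev_i$. So $x_l\notin\Omega_i$ and $k_i(x_l)=0$. At every state other than $x_l$ we have $\LL k_l\ge0$, because $k_l$ is either harmonic there or at its minimum value $0$. As $k_i\ge0$,
\[
\EE(k_i,k_l)=-\ip{k_i}{\LL k_l}\le0 .
\]
The same holds for two sell thresholds, with $i$ and $l$ interchanged. Now put $\alpha_i=\EE(f,k_i)/\EE(k_i)$, and sort the indices into four groups by the type of threshold and the sign of $\alpha_i$. Within one group let $F=\sum\alpha_ik_i$ and $\Sigma=\sum\alpha_i^2\EE(k_i)$. The cross terms in $\EE(F)$ are nonpositive, so $\EE(F)\le\Sigma$. Hence $\Sigma=\EE(f,F)\le\sqrt{\EE(f)\,\Sigma}$, that is, $\Sigma\le\EE(f)$. Adding the four groups gives (\ref{eq:bessel}).

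\begin{proof}[Proof of Theorem~\ref{th:main}]
In a finite model, keep $c$ and $m$ fixed and move $\mu$ in the direction $\phi$. Then $j$ is affine in $s$. Outside the idle case, (\ref{eq:move}) and (\ref{eq:second}) give
\[
\ddot V=H(\phi):=\sum_ip_i\frac{\ip{k_i}\phi^2}{\ip{k_i}1}.
\]
By Cauchy-Schwarz, $H(f)\le\sum_ip_i\ip{k_i}{f^2}=\ip ff$ for every $f$. By (\ref{eq:weight}) and (\ref{eq:bessel}), $H(\LL f)\le\EE(f)/\tau$, where
\begin{equation}
\tau=\eps/(2w).
\label{eq:tau}
\end{equation}
Choose $f=(1-\tau\LL)^{-1}\phi$, so that $\phi=f-\tau\LL f$. Then
\[
H(\phi)\le2H(f)+2\tau^2H(\LL f)\le2\ip ff+2\tau\EE(f)=2\|\phi\|_\tau^2 .
\]
In the idle case $\ddot V=\bar\phi^2\le\|\phi\|_\tau^2$. Thus $V-\|\cdot\|_\tau^2$ is concave along the perturbed segment. By continuity it is concave along every segment in the set $|\mu|\le M$. With $w=2M$ this is the first assertion for finite models, and the Appendix transfers it to a general $Z$.

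For (\ref{eq:main}), let $\phi=\mu-\hat\mu$ and $\mu'=\hat\mu-s\phi$ with $s>0$, so that $|\mu'|\le(1+2s)M$. As $J_t$ is affine in the drift,
\[
sJ_t(\theta;\mu)=(1+s)J_t(\theta;\hat\mu)-J_t(\theta;\mu').
\]
Divide by $t$, let $t\to\infty$, and use the concavity just proved:
\[
s\,\loss(\theta;\mu)\le sV(\mu)+V(\mu')-(1+s)V(\hat\mu)\le s(1+s)\|\phi\|_{\tau/(1+2s)}^2 .
\]
Now divide by $s$ and let $s\to0$.
\end{proof}

\subsection*{Loss from estimation}

A \emph{rule} uses a historical record $(Z_t,X_t)_{t\le T}$ to select a strategy. The strategy is then frozen and run on an independent future path of the factor. We measure the rule by its loss, averaged over the record.

For $0\le\beta\le1$, let $\FF_\beta$ be the set of measurable functions on the unit torus $\mathbb{R}^d/\mathbb{Z}^d$ with $|\mu|\le1$ and $|\mu(z)-\mu(z')|\le2|z-z'|^\beta$. Thus $\FF_0$ contains every measurable function bounded by $1$. Define two lengths,
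\[
\ell=\eps^{1/(2+\beta)},\qquad b=T^{-1/(2\beta+d)} .
\]
The first is set by the cost. The second is the usual resolution of nonparametric regression, whose mean square error is $b^{-d}/T$ \cite{Stone}.

\begin{theorem}\label{th:minimax}
Let $Z$ be a stationary standard Brownian motion on the $d$-dimensional unit torus, independent of $W$. If $b\le\ell\le1/36$, then
\[
\inf_{\rm rules}\ \sup_{\mu\in\FF_\beta}\ex\,\loss\ \asymp\ \frac DT,
\qquad
D=\begin{cases}\ell^{-1},&d=1,\\ \ell^{-2}\log(2\ell/b),&d=2,\\ \ell^{-2}b^{2-d},&d\ge3.\end{cases}
\]
Here $\asymp$ means that the ratio lies between positive constants depending only on $d$ and $\beta$.
\end{theorem}

So costs reduce the effective number of parameters from $b^{-d}$ to $D$. The dependence on $T$ is familiar from the squared Wasserstein distance \cite{AKT,NWB}, which also behaves like a squared Sobolev norm of order $-1$.

In the model of \cite{MS} the drift also governs the motion of the factor, so Theorem~\ref{th:main} does not apply directly. The estimates (\ref{eq:weight}) and (\ref{eq:bessel}) still do.

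\begin{theorem}\label{th:own}
Let $Z=X$ be the stationary solution of $dX_t=\mu(X_t)\,dt+dW_t$, where $\mu$ is measurable, $|\mu|\le1$, and $\mu(x)=-\mathrm{sgn}\,x$ for $|x|>A$. Let $0<\eps\le1$ and $T\ge1$. There is a rule, using only $A$, $\eps$ and the record, such that for every such $\mu$
\[
\ex\,\loss\le\frac{C_A}{\eps T},
\]
where $C_A$ depends only on $A$.
\end{theorem}

The rule estimates the stationary density of the price and trades the optimal NT zone of the estimated model on a fine price grid.

\section*{Examples}

\paragraph{Dropping fast factors.} Let $Z$ consist of any number of independent OU processes, and let $|\mu|\le M$. Discard the factors whose mean-reversion speed is at least $\lambda$, and let $\hat\mu$ be the conditional expectation of $\mu$ given the others. Every term in the Hermite expansion of $\phi=\mu-\hat\mu$ decays at rate $\lambda$ or faster, so
\[
\loss\le\frac{\ip\phi\phi}{1+\lambda\eps/(4M)} .
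\]
The discarded factors may enter the drift nonlinearly, and their effect on it need not be small.

\paragraph{Rates.} At the two ends of the range of $\beta$, Theorem~\ref{th:minimax} gives the following orders of loss.
\[
\begin{array}{l|ccc}
&d=1&d=2&d\ge3\\ \hline
\mbox{bounded}&\eps^{-1/2}\,T^{-1}&\eps^{-1}\,T^{-1}\log(2\eps T)&\eps^{-1}\,T^{-2/d}\\
\mbox{Lipschitz}&\eps^{-1/3}\,T^{-1}&\eps^{-2/3}\,T^{-1}\log(2\eps^{4/3}T)&\eps^{-2/3}\,T^{-4/(d+2)}
\end{array}
\]
The corresponding costfree orders, $b^{-d}/T$, are $1$ and $T^{-2/(d+2)}$.

\paragraph{Reversibility cannot simply be dropped.} Let $Z_t=Z_0+t$ on a circle of length $2\pi$, and take $\hat\mu(z)=\sin z$ and $\eps<1$. Let $g$ be $\hat\mu$ with its crest and trough cut off, each removed cap having area $2\eps$. There is a function $u$ with $u'=g-\hat\mu$ and $|u|\le\eps$, equal to $\eps$ where $g$ rises and to $-\eps$ where it falls. Integration by parts, as in (\ref{eq:parts}), shows that $\theta_t=g(Z_t)$ is optimal for $\hat\mu$.

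Now add $\phi(z)=n^{-2}\sin nz$, restricted to a block of whole periods that fills at least half of the rising stretch. For large $n$ the strategy $(g+\phi)(Z_t)$ has the same turnover, so the loss from $\theta$ is at least $\shalf\ip\phi\phi\asymp n^{-4}$. But the mean square of the moving average in (\ref{eq:norm}) is $O(n^{-6})$.

\section*{Conclusions}

For a bounded drift and a reversible factor, the loss from a forecast error under linear costs is controlled by a moving average of that error. The cube-root formula contains a derivative of the forecast, but the exact boundary equation (\ref{eq:bdry}) contains only averages of it. This is why, in the one-factor models treated here, an arbitrary bounded drift can be traded with a loss of parametric order.

Several restrictions remain. We treat one instrument and the long-run average rather than the discounted criterion. Unbounded forecasts, including linear functions of OU factors, are not covered. Theorem~\ref{th:minimax} assumes that the law of the factor is known, and we do not claim that the power of $\eps$ in Theorem~\ref{th:own} is best possible. Finally, our irreversible example has no noise, and we do not know whether a bound like (\ref{eq:main}) holds for irreversible elliptic diffusions.

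\section*{Appendix}

\subsection*{Note on differentiability of the value}

We prove the Lemma. Each choice of $(B,S,x,\pm)$, with $B\cup S$ nonempty and $x\notin B\cup S$, determines through (\ref{eq:bdry}) a \emph{candidate} level
\[
\big(a\cdot k\mp2\eps p\,\EE(k)\big)\big/(m\cdot k).
\]
There are finitely many candidates. Each is rational and smooth in $s$, and affine in the added vector.

Fix $s$, and let $\lev$ be neither $\bar\mu$ nor a candidate. Then no state is critical, so every state satisfies one of the open conditions $R^\lev>0$, $R^\lev<0$, $|u^\lev|<\eps$. Hence $(B_\lev,S_\lev)$ is locally constant in $(s,\lev)$. By monotonicity in $\lev$, the thresholds are continuous in $s$. By dominated convergence in (\ref{eq:value}), $\VV$ is $C^1$, with
\begin{equation}
\dot\VV=\int_{-M}^M(\partial_sj)(B_\lev,S_\lev;\lev)\,d\lev .
\label{eq:first}
\end{equation}

For given $(B,S)$, the functions $k$ belonging to different states $x$ are not proportional, because within $\Omega$ the function $\LL k$ is nonzero precisely at $x$. So at $s=0$ the difference of the corresponding candidates is a nonconstant affine function of the added vector. The same is true of $f(x)-f(y)-2\eps$ for $x\ne y$, where $-\LL f=\mu-\bar\mu$. Choose the added vector so that none of these quantities vanishes at $s=0$. Being rational, they then vanish for only finitely many $s$. Remove those values of $s$, and also the finitely many at which two non-identical candidates cross.

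On each remaining interval the model is always idle or never idle. Suppose the latter. By continuity of $u^\lev$ and $R^\lev$ in $\lev$, the state $x$ is critical at both $g_-(x)$ and $g_+(x)$, and these two levels differ. No level has two critical states, by the choice just made. So the thresholds are distinct. Each is continuous and always equal to some candidate, so it follows one candidate throughout the interval. Their order is fixed, and hence so are the sets $B,S,\Omega_i$ attached to $\lev_i$.

As $\lev$ increases through $\lev_i$, the optimal relay changes from $(B\cup\{x_i\},S)$ to $(B,S)$, or from $(B,S)$ to $(B,S\cup\{x_i\})$. In either case $h$ falls by $p_ik_i$. Since $h$ falls from $1$ to $0$ overall, $\sum p_ik_i\equiv1$. The payoff of the relay below $\lev_i$, less that of the relay above, is affine in $\lev$ with slope $-p_i\ip{k_i}1$, and it vanishes at $\lev_i$. It therefore equals $p_i\ip{k_i}1(\lev_i-\lev)$. Differentiating (\ref{eq:first}) now gives (\ref{eq:second}).

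Finally, $u=u^{\lev_i}$ satisfies $(a-\lev_im)\cdot F=\EE(u,F)$ for every fixed $F$ supported in $\Omega_i$. Differentiate in $s$ and then set $F=k_i$. As $\dot u$ vanishes at $x_i$ and off $\Omega_i$, we have $\EE(\dot u,k_i)=0$, and (\ref{eq:move}) follows. \qed

\subsection*{Passage from finite chains; Dynamic programming}

Let $|\mu|\le M$. For a time step $\delta$ and a Markov kernel $P$ preserving $m$, put $f_0=0$ and
\[
f_{n+1}(z,\theta)=\max_{|\theta'|\le M}\Big[\delta\big(\mu(z)\theta'-\shalf\theta'^2\big)-\eps|\theta'-\theta|+\big(Pf_n(\cdot,\theta')\big)(z)\Big].
\]
The optimal $n$-step value is $v_n=\int f_n(z,0)\,m(dz)$. Starting flat, rather than from another position, changes it by at most $\eps M$. Hence $|v_{n+n'}-v_n-v_{n'}|\le\eps M$. So $V_\delta(P,\mu)=\lim v_n/(n\delta)$ exists, and
\begin{equation}
\big|v_n/(n\delta)-V_\delta(P,\mu)\big|\le\eps M/(n\delta).
\label{eq:unif}
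\end{equation}

In continuous time we need only consider strategies with $|\theta|\le M$ and $J_t\ge0$. Their expected variation is at most $M^2t/(2\eps)$. Sampling such a strategy at multiples of $\delta$ does not increase its costs, and changes its expected running utility by at most $M^3\delta t/\eps$. Replacing $\mu(Z_s)$ by its last sampled value changes $J_t/t$ by at most $M\sup_{s\le\delta}\ex|\mu(Z_s)-\mu(Z_0)|$. This tends to zero with $\delta$, by strong continuity of the semigroup. It follows that $V(\mu)$ exists and equals $\lim_{\delta\to0}V_\delta(e^{\delta\LL},\mu)$. Joining nearly optimal strategies on successive periods of lengths $1,2,3,\dots$ gives an optimal strategy.

Next let $\Pi_q$ be conditional expectation on the $q$th of a refining sequence of finite partitions that generates the Borel sets. Discard null cells. Then
\[
P^{(q)}f=(1-1/q)\,\Pi_qe^{\delta\LL}\Pi_qf+\bar f/q
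\]
defines a connected reversible chain on the cells. As $q\to\infty$, $P^{(q)}\to e^{\delta\LL}$ strongly and $\Pi_q\mu\to\mu$ in $L^2(m)$. The maximand above is uniformly Lipschitz in $\theta'$, so induction on $n$ gives convergence of $f_n(\cdot,\theta)$ in $L^2(m)$ for each $\theta$. By (\ref{eq:unif}), $V_\delta(P^{(q)},\Pi_q\mu)\to V_\delta(e^{\delta\LL},\mu)$.

The squared norm of $\Pi_q\mu$ in the finite model is
\[
\big\langle\Pi_q\mu,\ \big(1+\tau(1-P^{(q)})/\delta\big)^{-1}\Pi_q\mu\big\rangle .
\]
It tends to $\|\mu\|_\tau^2$ as $q\to\infty$ and then $\delta\to0$, by strong convergence and the spectral theorem. Thus $V-\|\cdot\|_\tau^2$ is an iterated pointwise limit of concave functions, which completes the proof of Theorem~\ref{th:main}.

\subsection*{Note on the width of the NT zone}

In this note and the next two we use the setting of Theorem~\ref{th:minimax}. The letters $c,C$ denote positive constants depending only on $d$ and $\beta$. We show that for drifts in $3\FF_\beta$ one may take $w=C\ell^\beta$.

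Use dyadic cubes for the partitions above, and let $\LL,\mu$ refer to the finite model. Suppose that $R^\lev(y)=0$ at a cell $y$. For $q$ large, uniformly in $y$, there is a function $\chi\ge0$ with
\[
\chi(y)=0,\qquad\chi=1\mbox{ at distances over }2\ell\mbox{ from }y,\qquad\LL\chi\le C/\ell^2 .
\]
Indeed, a smooth cutoff at scale $\ell$ has Laplacian at most $C/\ell^2$. By Dynkin's formula the same bound holds for the generator with time step $\delta$, and averaging over the cells introduces an error that tends uniformly to zero as $q\to\infty$.

Let $z$ maximise $u^\lev-2\eps\chi$, taking $z=y$ if possible. If $z\ne y$ then $u^\lev(z)-2\eps\chi(z)>-\eps$, so $u^\lev(z)>-\eps$ and $\chi(z)<1$. In either case $R^\lev(z)\ge0$ and $z$ is within $2\ell$ of $y$. Hence
\[
\lev\le\mu(z)+\LL u^\lev(z)\le\mu(z)+2\eps\LL\chi(z)\le\mu(y)+C\ell^\beta ,
\]
because $\eps=\ell^{2+\beta}$. The lower bound on $\lev$ is symmetric, and the small perturbation in the Lemma affects only the constant.

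By (\ref{eq:tau}) and the proof of Theorem~\ref{th:main}, $V-\|\cdot\|_\tau^2$ is concave on $3\FF_\beta$ with $\tau=c\ell^2$. We use this $\tau$ in the next two notes. Taking $s=1$ at the end of that proof gives
\begin{equation}
\loss(\theta;\mu)\le2\|\mu-\hat\mu\|_\tau^2
\label{eq:holder}
\end{equation}
whenever $\mu,\hat\mu\in\FF_\beta$ and $\theta$ is optimal for $\hat\mu$.

\subsection*{Upper bound in Theorem~\ref{th:minimax}}

Let $e_n$ be real orthonormal eigenfunctions of $-\LL$, with increasing eigenvalues $\lambda_0=0$ and $\lambda_n\asymp n^{2/d}$ for $n\ge1$. Put $K=\lceil b^{-d}\rceil$. Comparison with an integral gives
\begin{equation}
\sum_{n<K}\frac1{1+\tau\lambda_n}\le CD.
\label{eq:trace}
\end{equation}
Let $\alpha_n=T^{-1}\int_0^Te_n(Z_t)\,dX_t$ and $\tilde\mu=\sum_{n<K}\alpha_ne_n$. Each $\alpha_n$ has mean $\ip\mu{e_n}$. Its variance is at most $1/T+2/(\lambda_1T)$, the two terms coming from $W$ and $Z$.

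For the remaining coefficients, use
\[
\sum_n(1-e^{-t\lambda_n})\ip\mu{e_n}^2=\shalf\ex\big(\mu(Z_t)-\mu(Z_0)\big)^2\le Ct^\beta
\]
with $t=1/\lambda_K$. This gives $\sum_{n\ge K}\ip\mu{e_n}^2\le Cb^{2\beta}\le CK/T$. Therefore
\[
\ex\|\tilde\mu-\mu\|_\tau^2\le\frac CT\left(\sum_{n<K}\frac1{1+\tau\lambda_n}+\frac K{1+\tau\lambda_K}\right)\le\frac{CD}T .
\]
As $\lambda_n\to\infty$, the set $\FF_\beta$ has a finite $T^{-1/2}$-net for $\|\cdot\|_\tau$. Let $\hat\mu$ be a point of the net nearest to $\tilde\mu$, and use a strategy optimal for $\hat\mu$. Then $\|\hat\mu-\mu\|_\tau\le2\|\tilde\mu-\mu\|_\tau+T^{-1/2}$, and (\ref{eq:holder}) finishes the proof.

\subsection*{Lower bound in Theorem~\ref{th:minimax}}

The minimax loss is nonincreasing in $T$. Increasing $T$ by a bounded factor, we may assume that $1/b$ is an integer and that $b\le c_0\ell$, where $c_0$ is a small constant.

\paragraph{The prior.} Choose $r\in[3\ell,6\ell]$ with $1/(12r)$ an integer, and put $\gamma=3\eps/(2r^3)$. Let $\mu_0$ be a centred triangular wave in the first coordinate, with slopes $\pm\gamma$ and period $12r$. Then $|\mu_0|\le\shalf$ and $|\mu_0(z)-\mu_0(z')|\le|z-z'|^\beta$. Divide the torus into cubes $Q$ of side $b$, and put
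\[
\phi_Q(z)=\kappa b^{\beta-1}\,\mathrm{dist}(z,Q^c),\qquad\phi=\sum_Q\xi_Q\phi_Q ,
\]
where $0<\kappa\le1$ and the $\xi_Q$ are independent fair signs. Then $\mu=\mu_0+\phi\in\FF_\beta$ and $\ip{\phi_Q}{\phi_Q}\le\kappa^2/T$.

Let $\hat\phi$ be the posterior mean of $\phi$. As $J_t$ is affine in the drift, the posterior expected long-run utility of any selected strategy is at most $V(\mu_0+\hat\phi)$. Hence every rule has
\begin{equation}
\ex\,\loss\ge\ex V(\mu_0+\phi)-\ex V(\mu_0+\hat\phi).
\label{eq:bayes}
\end{equation}

\paragraph{What the record is worth.} By Girsanov's theorem the posterior mean of $\xi_Q$ is $\hat\xi_Q=\tanh Y_Q$, where $Y_Q=\int_0^T\phi_Q(Z_t)\,(dX_t-\mu_0(Z_t)\,dt)$. Given $Z$, we have $Y_Q=\xi_QI_Q+\sqrt{I_Q}\,N_Q$, with $I_Q=\int_0^T\phi_Q(Z_t)^2dt$ and independent standard normals $N_Q$. So the $\hat\xi_Q$ are centred and uncorrelated. Since $\tanh$ is odd and 1-Lipschitz,
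\[
\ex\hat\xi_Q^2=\ex[\xi_Q\hat\xi_Q]=\ex\tanh\big(I_Q+\sqrt{I_Q}\,N_Q\big)\le\ex I_Q\le\kappa^2 .
\]
The $\phi_Q$ are orthogonal in $L^2(m)$. Ky Fan's maximum principle and (\ref{eq:trace}) therefore give $\sum_Q\|\phi_Q\|_\tau^2\le C\kappa^2D/T$. By concavity and Jensen's inequality,
\begin{equation}
\ex V(\mu_0+\hat\phi)\le V(\mu_0)+\ex\|\hat\phi\|_\tau^2\le V(\mu_0)+C\kappa^4D/T.
\label{eq:record}
\end{equation}

\paragraph{What knowing $\phi$ is worth.} Fix a level $|\lev|<\gamma r$, and put $y=(\mu_0-\lev)/\gamma$. Let $U(y)=\gamma(r^2y-y^3/3)$, so that $U(\pm r)=\pm\eps$ and $U'(\pm r)=0$. The function equal to $U(y)$ for $|y|\le r$, and to $\eps\,\mathrm{sgn}\,y$ elsewhere, satisfies (\ref{eq:obst}) for $\mu_0$. Its gradient is Lipschitz, so (\ref{eq:parts}) holds by It\^o's formula. The relay that buys at $y=r$ and sells at $y=-r$ is thus optimal for $\mu_0$ at this level. As $y(Z_t)$ is a reflected Brownian motion on an interval of length $6r$, the relay buys at the rate $1/(24r^2)$.

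Suppose that it is about to buy at the point $z$. For $0<\delta\le r$, consider waiting until the time $\varsigma$ at which $y$ leaves $(-r,r+\delta)$. If the exit is at $r+\delta$ we buy then; otherwise we omit the round trip. The expected gain from waiting is
\[
2\eps\,\mathbf{P}(y_\varsigma=-r)-\ex_z\int_0^\varsigma(\gamma y+\phi)\,dt
=\mathbf{P}(y_\varsigma=r+\delta)\big(U(r+\delta)-\eps\big)-\sum_Q\xi_Qn_Q ,
\]
by Dynkin's formula for $U$, where $n_Q=\ex_z\int_0^\varsigma\phi_Q(Z_t)\,dt$. The first term on the right is at least $-2\gamma r\delta^2$. A trader who knows $\phi$ waits exactly when the gain is positive. By Khintchine's inequality, the resulting gain averaged over the signs is at least
\begin{equation}
c\Big(\sum_Qn_Q^2\Big)^{1/2}-2\gamma r\delta^2 .
\label{eq:gain}
\end{equation}

To bound the sum, measure depth $x$ from the face $y=r+\delta$ of the slab containing $z$. For $\delta\le x\le r$, the slab contains the ball of radius $x$ that touches this face at the point nearest $z$. The Green's function of the unit ball is at least $c(1-|z|)$ when its pole is within $\shalf$ of the centre. By scaling and domain monotonicity, the Green's function of the slab, started from $z$, is at least $c\,\delta x^{1-d}$ at points of depth $x$ within $x/2$ of the normal through $z$. So $n_Q\ge c\kappa b^{\beta+d}\delta x^{1-d}$ for cubes in this cone at depth $x\ge Cb$. Summing over them,
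\begin{equation}
\sum_Qn_Q^2\ge\frac{c\kappa^2\delta^2}T\int_{C(b+\delta)}^{r/2}x^{1-d}\,dx .
\label{eq:cone}
\end{equation}

Put $\nu^2=\kappa^2\ell^2D/T$ and $\delta=c_1\nu/(\gamma r)$, with $c_1\le1$. Since $\gamma r\asymp\ell^\beta$, we have $\delta\le C\sqrt{b\ell}$ for $d\le2$, and $\delta\le Cb$ for $d\ge3$. If $c_0$ is small enough, independently of $c_1$ and $\kappa$, then $\delta\le r$ and the integral in (\ref{eq:cone}) is at least $c\ell^2D$. So (\ref{eq:gain}) is at least $c\delta\nu-2\gamma r\delta^2$. For a small fixed $c_1$ this is at least $c\nu^2/(\gamma r)$, uniformly in $z$ and $\lev$.

It remains to assemble the levels. Take a strategy $\theta$ optimal for $\mu_0$, with $|\theta|\le1$. Let $\eta^\lev$ be the modified relay if $|\lev|<\gamma r$, and $\one_{\theta>\lev}$ otherwise. Use the position $-1+\int_{-1}^1\eta^\lev\,d\lev$. Its running utility is at least, and its variation at most, the right-hand sides of (\ref{eq:slice}) with $M=1$ and $\eta^\lev$ in place of the indicators. The first claim holds because, for given $\int\eta^\lev d\lev$, the integral $\int\lev\,\eta^\lev d\lev$ is least when the lowest levels are filled.

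Neither $\theta$ nor the unmodified relays depend on the signs, so their average payoffs are those under $\mu_0$. A wait unfinished at the horizon contributes only $O(1)$. Hence
\[
\ex V(\mu_0+\phi)\ge V(\mu_0)+2\gamma r\cdot\frac1{24r^2}\cdot\frac{c\nu^2}{\gamma r}\ge V(\mu_0)+c\kappa^2D/T .
\]
With (\ref{eq:bayes}) and (\ref{eq:record}) this gives $\ex\,\loss\ge(c\kappa^2-C\kappa^4)D/T$. A small fixed $\kappa$ completes the proof. \qed

\subsection*{Notes on the case $Z=X$}

We prove Theorem~\ref{th:own}. Constants now depend only on $A$. The stationary density is $\rho(x)\propto\exp(2\int_0^x\mu)$. It is bounded above and below on $[-A,A]$, and proportional to $e^{-2|x|}$ on each tail.

\paragraph{Estimating the density.} We use the standard unbiased estimator (cf.\ \cite{Kut})
\[
\tilde\rho(x)=\frac2T\int_0^T\one_{X_t\le x}\,dX_t .
\]
For bounded $f$, the solution of $\LL F=f-\bar f$ has $F'(x)=2\rho(x)^{-1}\int_{-\infty}^x(f-\bar f)\rho$. Thus $|F'|\le C\sup|f|$. If $|f|\le\one_I$ for an interval $I\subset[-A,A]$, then also $|F'|\le C|I|$. It\^o's formula and the Burkholder-Davis-Gundy inequality give
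\[
\ex\left(\int_0^T\big(f(X_t)-\bar f\big)\,dt\right)^4\le CT^2\sup|F'|^4 .
\]
Apply this with $f=\mu\one_I$ to the drift part of an increment of $\tilde\rho$. Apply it with $f=\one_I$ to the quadratic variation of the martingale part, obtaining $\ex(\int_0^T\one_I\,dt)^2\le CT^2|I|^2$. For $e=\tilde\rho-\rho$ and $x,y\in[-A,A]$ we find
\[
\ex\,|e(x)-e(y)|^4\le C|x-y|^2/T^2,\qquad\mbox{and likewise}\qquad\ex\,e(x)^4\le C/T^2 .
\]
By Kolmogorov's criterion a continuous version satisfies $\ex\sup_{[-A,A]}e^2\le C/T$.

The admissible densities have a finite $T^{-1/2}$-net in the uniform norm on $[-A,A]$. Let $\hat\rho$ be a member nearest to $\tilde\rho$. The ratio $\rho/\hat\rho$ lies in $[1/C,C]$ and is constant on each tail, so
\begin{equation}
\ex\sup_{\mathbb{R}}|\rho/\hat\rho-1|^2\le C/T .
\label{eq:dens}
\end{equation}

\paragraph{Reduction to a grid.} Let $N=\lceil T\rceil$, and take the grid of spacing $1/N$ in $[-N,N]$. Let $\Lambda_x$ be the probability, as a function of the starting price, that the first grid point hit is $x$. For neighbours $x<y$ put
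\[
c_{xy}=\Big(2\int_x^y\rho^{-1}\Big)^{-1},\qquad\mbox{and let}\qquad m_x=\int\Lambda_x\rho,\qquad a_x=\int\Lambda_x\mu\rho .
\]
This is a finite model with $|a_x|\le m_x$. Write $\iota(x)=x$. Since $2\mu\rho=\rho'$, integration by parts gives
\begin{equation}
a\cdot F=-\EE(\iota,F)
\label{eq:own}
\end{equation}
for all grid functions $F$. By Cauchy-Schwarz, $\EE(\iota)\le\shalf$.

Let $c_x=\sum_yc_{xy}$. Started at $x$, the diffusion next hits the different grid point $y$ with probability $c_{xy}/c_x$. Its expected occupation density during this sojourn is $\Lambda_x\rho/c_x$. So the sojourn lasts $m_x/c_x$ on average and accumulates the expected drift $a_x/c_x$, and such sojourns fill a fraction $m_x$ of time. Summing over sojourns shows that (\ref{eq:parts}) holds, with an error $o(t)$ and with $Z$ replaced by the last grid point visited, for strategies that trade only at the start of a sojourn. Hence (\ref{eq:relay}) and (\ref{eq:value}) apply to these strategies.

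Now sample an arbitrary strategy with $|\theta|\le1$ and $J_t\ge0$ at the starts of sojourns. A trade made during an interior sojourn is delayed by a conditional mean time of at most $C/N^2$. The sojourns at the two end points fill a fraction at most $Ce^{-2N}$ of time. As the expected turnover is at most $t/(2\eps)$, the optimal grid value is within $C/(\eps T)$ of $V(\mu)$.

Our rule is to trade the NT zone of the grid model $(\hat c,\hat m,\hat a)$ built from $\hat\rho$. Let $\zeta$ be the largest of the numbers $|c_{xy}/\hat c_{xy}-1|$ and $|m_x/\hat m_x-1|$. Between grid points $\Lambda_x$ is a ratio of integrals of $1/\rho$, so (\ref{eq:dens}) gives $\ex\zeta^2\le C/T$. It remains to show that the rule falls short of the optimal grid value by at most $C\zeta^2/\eps$.

\paragraph{Perturbing the dynamics.} Take $M=8$. In any finite model with $|\mu|<M$, (\ref{eq:obst}) gives $R^\lev u^\lev\ge0$. Also $h$ has no more energy than $(u^\lev+\eps)/(2\eps)$, which has the same values on $B_\lev\cup S_\lev$. So for $|\lev|\le M$ the optimal relay satisfies
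\begin{equation}
\EE(u^\lev)\le2M\eps,\qquad\EE(h)\le M/(2\eps).
\label{eq:energy}
\end{equation}
As $c\le C\hat c$, the energy of each selected relay is at most $C/\eps$ in the true model too. By (\ref{eq:relay}) the shortfall is always at most $C$, so we may assume $\zeta\le\shalf$.

Let $(c,m,a)$ be affine in $s\in[-1,1]$, with the estimated model at $s=0$ and the true one at $s=1$. Throughout this range $|a_x|\le7m_x$, $|\dot c|\le2\zeta c$, $|\dot m|\le2\zeta m$, and (\ref{eq:own}) holds. The energy norms $[F]=\EE(F)^{1/2}$ for different $s$ are comparable.

Consider a relay $(B_\lev,S_\lev)$ that is optimal at some $s_0$, and a function $F$ vanishing on $B_\lev\cup S_\lev$. At $s_0$ we have $\lev\,m\cdot|F|=a\cdot|F|-\EE(u^\lev,|F|)$. By (\ref{eq:own}) and (\ref{eq:energy}), $|\lev|\,m\cdot|F|\le C[F]$. So for every $s$, the vector $\psi=a-\lev m$ satisfies
\[
|\psi\cdot F|\le C[F],\qquad|\dot\psi\cdot F|\le C\zeta[F].
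\]
These bounds survive the perturbation in the Lemma if it is small enough, since $[\,\cdot\,]$ is a norm on such $F$. Differentiating $\EE(h,F)=0$ once and twice gives $[\dot h]\le C\zeta[h]$ and $[\ddot h]\le C\zeta^2[h]$. Hence, using (\ref{eq:energy}),
\begin{equation}
|\partial_s^2j|=\big|2\dot\psi\cdot\dot h+\psi\cdot\ddot h+4\eps\EE(\dot h)\big|\le C\zeta^2/\eps\qquad\mbox{for all }s.
\label{eq:fixed}
\end{equation}

For the sum in (\ref{eq:second}), equations (\ref{eq:move}) and (\ref{eq:own}) give
\[
\ip{k_i}1\,\dot\lev_i=-\lev_i\,\dot m\cdot k_i-\dot\EE(\iota+u^{\lev_i},k_i).
\]
By $\sum p_i\ip{k_i}1=1$ and (\ref{eq:weight}), that sum is at most
\begin{equation}
C\zeta^2+\frac C\eps\sum_i\frac{\dot\EE(\iota+u^{\lev_i},k_i)^2}{\EE(k_i)} .
\label{eq:sum}
\end{equation}
For any fixed $F$, the functional $\dot\EE(F,\cdot)$ equals $\EE(f,\cdot)$ for some $f$ with $[f]\le2\zeta[F]$. So (\ref{eq:bessel}) gives
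\begin{equation}
\Big(\sum_i\dot\EE(F,k_i)^2/\EE(k_i)\Big)^{1/2}\le4\zeta[F].
\label{eq:bessel2}
\end{equation}

To deal with the dependence of $u^{\lev_i}$ on $i$, put $\lev_0=-M$ and $F_l=u^{\lev_{l-1}}-u^{\lev_l}\ge0$. Then $u^{\lev_i}=\eps-\sum_{l\le i}F_l$. By (\ref{eq:obst}), $\ip{R^{\lev_{l-1}}-R^{\lev_l}}{F_l}\ge0$, which says that $\EE(F_l)\le(\lev_l-\lev_{l-1})\ip{F_l}1$. As $\sum_lF_l\le2\eps$, Cauchy-Schwarz gives
\[
\sum_l[F_l]\le\sqrt{4M\eps}.
\]
Apply (\ref{eq:bessel2}) to $\iota$ and to each $F_l$, and use Minkowski's inequality. The sum over $i$ in (\ref{eq:sum}) is then at most $C\zeta^2$.

Together with (\ref{eq:fixed}) this proves $\ddot\VV\le C\zeta^2/\eps$ on the non-idle intervals. On the idle ones $\VV=\shalf(\bar\mu+M)^2$ is constant, by (\ref{eq:own}). As $\VV$ is $C^1$, we may integrate twice and then remove the perturbation, obtaining
\[
\VV(1)+\VV(-1)-2\VV(0)\le C\zeta^2/\eps .
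\]
Finally, let $\mathcal{J}(s)$ be the integral over levels of the payoffs, in model $s$, of the relays optimal at $s=0$. Then $\mathcal{J}(0)=\VV(0)$ and $\mathcal{J}(-1)\le\VV(-1)$. So the shortfall satisfies
\[
\VV(1)-\mathcal{J}(1)\le\big(\VV(1)+\VV(-1)-2\VV(0)\big)-\big(\mathcal{J}(1)+\mathcal{J}(-1)-2\mathcal{J}(0)\big)\le C\zeta^2/\eps ,
\]
where (\ref{eq:fixed}) bounds the second bracket. Taking expectations proves Theorem~\ref{th:own}. \qed

\end{document}
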